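# The price of fewer side constraints in objective space algorithms for multiobjective integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** For a fixed number $p$ of objectives, the $N$ nondominated points of an integer program can be found with $O(N^{\lfloor p/2\rfloor})$ single-objective subproblems, each of which adds $p-1$ linear constraints. We study what is lost if a subproblem may add only $k$ constraints, $1\le k\le p-2$, and no variables. Algorithms access the feasible set only through a solver. If subproblems are formulated in the objective space and the objectives take values in $\{0,\dots,M-1\}$, then for every fixed $N\ge p+1$ the optimal worst-case number of calls is $\Theta(M^{p-1-k})$. For one side constraint and $p+1\le N\le M^{p-1}$ it is $\Theta(N^{1/(p-1)}M^{p-2})$. For general $k$ and $N\le M$ we determine the exponent of $N$ within a factor of four. Finally, we allow side constraints on the decision variables. For $n$ binary variables, bounded objective coefficients and fixed $N\ge p+1$, the optimal number of calls is then $n^{p-1-k}$ up to logarithmic factors.

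**Keywords** Multiobjective optimization · Nondominated set · Scalarization · Side constraints · Lower bounds

## 1 Introduction

Many exact methods for multiobjective integer programming reuse single-objective technology. They pass a sequence of scalarized problems to a solver and assemble the nondominated set from the answers. Their effort depends on how many subproblems they create and on how hard these are.

The algorithm of Dächert, Fleuren and Klamroth (2024) does well on both counts. By their Theorem 1, which builds on Klamroth et al. (2015), it needs $O(N^{\lfloor p/2\rfloor})$ calls for $N$ nondominated points and $p$ objectives. With the augmented ε-constraint scalarization, a call adds just $p-1$ linear inequalities and no variables.

We ask whether the subproblems can be simpler still. Side constraints tend to destroy the structure that makes a combinatorial problem tractable (Ehrgott 2006), so one would like to use few of them. With none at all, only weighted sums remain, and these miss unsupported points. In between, one might hope that a few well-chosen linear combinations of the objectives can replace the $p-1$ bounds. We show that they can, but that each omitted constraint costs a factor equal to the range of the objectives.

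Section 1.1 states the results and Sect. 1.2 the model. We prove the lower bound in Sect. 2 and give algorithms in Sect. 3. Section 4 treats constraints on the decision variables, and Sect. 5 reviews related work.

### 1.1 The cost of omitting constraints

Let the objectives take values in $\{0,\dots,M-1\}$, and allow $k$ side constraints per call, where $1\le k\le p-2$. The following results concern algorithms that learn about the feasible set only from the solver.

- In the objective space, $\Omega(M^{p-1-k})$ calls are needed already for $p+1$ nondominated points. This holds for arbitrary real coefficients and for randomized algorithms. Thus $p-1$ is the smallest number of side constraints that permits any bound in terms of $N$ and $p$ alone.
- A deterministic algorithm attains this power of $M$. The dependence on $N$ is also matched for $k=1$, and for $k=p-2$ when $p$ is even and $N\le M$. For three objectives, using one side constraint instead of two raises the number of calls from $O(N)$ to $\Theta(M\sqrt N)$, for $4\le N\le M^2$.
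- For $n$ binary variables, constraints on the decision variables reduce the overhead to a polynomial in the encoding length of the objectives. They still require $\Omega((n/\log n)^{p-1-k})$ calls.

### 1.2 Problem formulation and notation

We write $z\leqq y$ if $z_j\le y_j$ for all $j$, and $z_J$ for the restriction of $z$ to an index set $J$. We consider

$$\min\{Cx : x\in X\},\tag{MOIP}$$

where $C\in\mathbb Z^{p\times n}$ and $X$ is the set of integer points of a polytope. The outcome set is $Z=CX$, and the nondominated set $Z_N$ consists of its minimal elements. Except in Sect. 4, we assume $Z\subseteq G=\{0,\dots,M-1\}^p$. Every subset of $G$ is the outcome set of some instance.

A *$k$-scalarization* is a problem

$$\min\{\lambda^Tz : z\in Z,\ Bz\leqq\beta\},\qquad \lambda\in\mathbb R^p,\ B\in\mathbb R^{k\times p},\ \beta\in\mathbb R^k .$$

No signs are prescribed. The solver reports infeasibility or returns one optimal point, and it may break ties arbitrarily. An algorithm knows $p$ and $M$, chooses its calls adaptively, and has no other access to $Z$.

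Let $T_k(N,M)$ be the least worst-case number of calls with which a deterministic algorithm finds $Z_N$ whenever $|Z_N|\le N$. Throughout, $p\ge3$ is fixed, hidden constants may depend on $p$, and

$$1\le k\le p-2,\qquad r=k+1,\qquad d=p-1-k .$$

Thus $d\ge 1$ is the number of omitted constraints, and $r+d=p$.

## 2 A lower bound in the objective space

The lower bound holds for a wider class of subproblems. A *scalarization of rank $r$* minimizes $\varphi(Dz)$ over $Z$, where $D\in\mathbb R^{r\times p}$ and $\varphi:\mathbb R^r\to\mathbb R\cup\{\infty\}$ has convex sublevel sets. The value $\infty$ stands for infeasibility. This class contains all $k$-scalarizations. It also contains weighted Tchebychev problems in $r$ linear combinations of the objectives, under any convex constraints on these combinations.

### 2.1 Probes

Fix an instance with outcome set $Z^0$, and let $\varphi^*$ be the optimal value of a call on it. The *probe* of the call is

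$$P=\{z\in\mathbb R^p:\varphi(Dz)<\varphi^*\}.$$

It is convex, disjoint from $Z^0$, and invariant under translations by $\ker D$.

**Lemma 1** *Let $H\subseteq G$ be such that no $z\in Z^0$ and $y\in H$ satisfy $z\leqq y$. Suppose that, for some probability distribution on $H$, every probe has probability at most $\pi$. If an algorithm is correct with probability at least $2/3$ on $Z^0$ and on every $Z^0\cup\{y\}$, $y\in H$, then its expected number of calls on $Z^0$ is at least $1/(3\pi)$.*

*Proof* Fix the answers of the solver on $Z^0$. If $y$ lies outside the probe of a call, the same answer is valid for $Z^0\cup\{y\}$, and we let the solver give it. Run the algorithm on both instances with the same random bits. With probability at least $1/3$ both runs are correct. They then differ, because $y$ is nondominated in the second instance. Hence, with probability at least $1/3$, some probe of the run on $Z^0$ contains $y$. Averaging over $y$ proves the claim. □

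### 2.2 The hard instances

Let $1\le b\le k$ and $h=\lceil p/b\rceil-1\ge1$. Partition the objectives into $b$ nonempty *blocks* of size at most $h+1$. Let $m,w$ be positive integers with $6mw\le M$, and define

$$Z^0=\Big\{z\in G:\ \sum_{j\in I}\max\big\{0,\lfloor z_j/(2w)\rfloor-m\big\}\ge m\ \text{ for some block } I\Big\}.$$

This set is upward closed in $G$. A minimal element is determined by a block and by the summands, which add up to exactly $m$. Since $\binom{m+i-1}{i-1}\le i\,m^{i-1}$, there are at most $pm^h$ nondominated points.

Let $H$ consist of the points $y$ with components

$$y_j=2w(m+a_j)+s_j,\qquad s_j\in\{w,\dots,2w-1\},$$

where $a$ is a nonnegative integer vector with sum $m-1$ on each block. Then $H$ is disjoint from $Z^0$ and lies in the cube $Q=[2mw,4mw-1]^p$. Moreover,

$$|H|\ge m^{p-b}w^p/p!. \tag{1}$$

**Lemma 2** *Let $P$ be the probe of a scalarization of rank $r$.*

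1. *Integer points of $P\cap Q$ that are congruent modulo $r+1$ lie in an affine subspace of dimension at most $r$.*
2. *No two points of $P\cap H$ are congruent modulo $2w$.*
3. *$|P\cap H|\le(r+1)^p(2w)^r$.*

*Proof* 1. Suppose that $q^0,\dots,q^{r+1}$ are congruent and affinely independent. The vectors $v^i=(q^i-q^0)/(r+1)$, $i=1,\dots,r+1$, are integral and linearly independent. Their span therefore contains a nonzero vector $\ell=\sum_i\mu_iv^i\in\ker D$. Scale it so that $\ell_j=\|\ell\|_\infty=2mw$ for some $j$. Consider the integer point

$$z=q^0+\sum_i\lceil\mu_i\rceil v^i=q+\ell,\qquad\text{where } q=q^0+\sum_i(\lceil\mu_i\rceil-\mu_i)v^i .$$

The point $q$ is a convex combination of $q^0,\dots,q^{r+1}$, so $q\in P\cap Q$. It follows that $z\in P\cap G$ and $z_j\ge4mw$. Then $z\in Z^0$, a contradiction.

2. Two congruent points $y\ne y'$ of $P\cap H$ have the same vector $s$ and different vectors $a,a'$. Let $e$ be $a'-a$ divided by the greatest common divisor of its components. The integer point $z=y+we$ lies on the segment from $y$ to $y'$, and hence in $P\cap G$. It satisfies

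$$\lfloor z_j/(2w)\rfloor-m=a_j+\lceil e_j/2\rceil .$$

The vector $e$ has sum zero on each block and has an odd component. On the block of that component, the right-hand sides add up to at least $m$. Again $z\in Z^0$, a contradiction.

3. By part 1, each of the $(r+1)^p$ residue classes of $P\cap H$ lies in a translate of an integer lattice of rank at most $r$. Such a translate meets at most $(2w)^r$ residue classes modulo $2w$. Now apply part 2. □

**Theorem 1** *Let $M\ge6$, $N\ge p+1$, $1\le b\le k$ and $h=\lceil p/b\rceil-1$. Suppose that an algorithm uses scalarizations of rank $k+1$ and finds $Z_N$ with probability at least $2/3$ whenever $|Z_N|\le N$. Then its expected number of calls on some such instance is*

$$\Omega\big(\min\{N^{1/h},M\}^{k+1-b}\,M^{p-1-k}\big).$$

*Proof* Let $m\ge1$ be the largest integer with $pm^h+1\le N$ and $6m\le M$, and let $w=\lfloor M/(6m)\rfloor$. Apply Lemma 1 with the uniform distribution on $H$. By (1) and Lemma 2, the number of calls is $\Omega(m^{p-b}w^{d})=\Omega(m^{k+1-b}M^d)$. □

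For $m=1$, each set $Z^0\cup\{y\}$ is a union of $p+1$ boxes. It is the outcome set of a binary program with $O(\log M)$ variables, $O(1)$ constraints and coefficients of size $O(M)$. The number of calls is therefore not polynomial in the size of the input and output.

**Remark 1** Suppose that every function $z\mapsto\varphi(Dz)$ used is nondecreasing, as it is when $\lambda$ and $B$ are nonnegative. Take $m=1$ and $w\ge p$. A probe containing some $y\in H$ would also contain the $p$ points obtained by lowering one component of $y$ by $r+1$. This contradicts part 1 of Lemma 2. Hence, for $M\ge 6p$, no number of such calls suffices. The negative coefficients in the next section are unavoidable.

## 3 Algorithms with $k$ side constraints

### 3.1 Searching a slice

For $y\in G$ and an index set $J$ of size $d$, define the *slice*

$$\Sigma_J(y)=\{z\in G: z\leqq y,\ z_J=y_J\}.$$

**Lemma 3** *One $k$-scalarization either shows that $Z\cap\Sigma_J(y)$ is empty or finds a minimal element of this set.*

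*Proof* Write $J=\{j_1,\dots,j_d\}$ and put $g(z)=\sum_{t}M^{t-1}(z_{j_t}-y_{j_t})$. On $G$ this function is integral, and it vanishes exactly if $z_J=y_J$. Choose distinct indices $i,i'\notin J$ and solve

$$\min\Big\{-pM^2g(z)+pMz_i+\sum_jz_j\ :\ z\in Z,\ \ z_{i'}+Mg(z)\le y_{i'},\ \ z_j\le y_j\ \ (j\notin J\cup\{i,i'\})\Big\}.$$

There are $k$ side constraints. The first excludes $g(z)>0$, and it reads $z_{i'}\le y_{i'}$ when $g(z)=0$. The objective minimizes $(-g(z),z_i,\sum_jz_j)$ lexicographically. So if the slice meets $Z$, the optimum lies in the slice and is minimal there. □

Slices can be combined with search zones. We use the following bound (Kaplan et al. 2008; Klamroth et al. 2015). For at most $N$ points in a grid of fixed dimension $q\ge2$, the grid points lying above none of them form a set with $O(N^{\lfloor q/2\rfloor})$ maximal elements. The generic algorithm of Dächert et al. (2024) searches below these elements, one at a time. Each search either finds a new point or settles an element that stays maximal to the end.

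**Proposition 1** $T_k(N,M)=O(N^{\lfloor(k+1)/2\rfloor}M^d)$.

*Proof* Fix $J$ and visit the $M^d$ layers $\{z:z_J=t\}$ in lexicographic order of $t$. In each layer run the generic algorithm on the other $r$ objectives, starting from the known points with $z_J\leqq t$. Each search is one call by Lemma 3. A point found is minimal in its slice and lies above no nondominated point of an earlier layer. It is therefore nondominated. At most $N$ calls succeed in total, and $O(N^{\lfloor r/2\rfloor})$ fail in each layer. □

### 3.2 Adapting the direction of the slices

For small $k$ it pays to vary $J$, so that slices extend in the directions in which the unexplored region is long.

Let $K$ be the set of points found so far. Call $y\in G$ *open* if no $z\in K$ satisfies $z\leqq y$. Let $S$ be the set of $y\in G$ for which no $z\in Z$ satisfies $z\leqq y$. Algorithm 1 receives an index set $J$ with $|J|\ge d$, a box $[l,u]$ with $l_j=u_j$ for $j\notin J$, and a set $E\subseteq K$. It works on the region

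$$R=\{y\in G:\ l\leqq y\leqq u,\ \text{no } z\in E\text{ satisfies } z_J\leqq y_J\}.$$

The dummy point in line 6 equals $l$, except that its $i$-th component is $u_i+1$.

**Algorithm 1:** Explore$(J,l,u,E)$

```
 1  if the box [l,u] is empty then return
 2  if |J| = d then
 3      foreach y ∈ R in lexicographic order do
 4          if y is open then search Σ_J(y); add the point found, if any, to K
 5  else foreach i ∈ J and ρ = 1, 2, 4, ... with ρ ≤ 2M do
 6      L ← {dummy} ∪ {z ∈ E : z_i ≤ u_i} ∪ {z ∈ K : z ≦ u}
 7      while some z ∈ L has z_i > l_i + ⌊ρ/2⌋ do
 8          remove from L a point z with largest z_i
 9          l' ← l;  u' ← u;  l'_i ← z_i − 1;  u'_i ← z_i − 1
10          for j ∈ J∖{i}:  l'_j ← max{l_j, z_j};  u'_j ← min{u_j, l_j + ρ − 1}
11          Explore(J∖{i}, l', u', L)
12          add the points found in line 11 to L
```

Put $\gamma(q)=\sum_{j=1}^{q-1-d}j/(d+j)$, where an empty sum is zero.

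**Lemma 4** *Let $q=|J|$ and $V=|R\cap S|$. Assume that*

$$z\in Z,\ y\in R,\ z\leqq y\quad\Longrightarrow\quad z_J\geqq l_J. \tag{2}$$

*Then Algorithm 1 has the following properties.*

1. *Every point found is new, nondominated and $\leqq u$.*
2. *On return, every open point of $R$ lies in $S$.*
3. *At most $O(N^{\gamma(q)}V^{d/q})$ searches find nothing.*

*Proof* We use induction on $q$. Let $q=d$, and suppose that $y$ is open when it is visited. We claim that every $z\in Z$ with $z\leqq y$ lies in $\Sigma_J(y)$. Otherwise, replace $y_J$ by $z_J$. By (2), this gives an earlier point of $R$ that lies below $y$ and is not in $S$. By induction along the loop that point is not open, so neither is $y$, a contradiction. Hence the search either yields a new nondominated point below $y$ or shows that $y\in S$. All three properties follow.

Now let $q>d$, and fix $i$ and $\rho$. Put $J'=J\setminus\{i\}$ and $t_0=l_i+\lfloor\rho/2\rfloor$. A *base point* is an integer vector $\xi$ indexed by $J'$ with $l_j\le\xi_j\le\min\{u_j,l_j+\rho-1\}$. Write $(\xi,t)$ for the point that has components $\xi$ on $J'$, component $t$ at $i$, and agrees with $u$ elsewhere. Call $\xi$ *free* if no $z\in L$ satisfies $z_{J'}\leqq\xi$.

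Points leave $L$ in nonincreasing order of their $i$-th components. We claim that between passes of the while loop, every free $\xi$ has a height $t(\xi)$ such that:

- (a) $t(\xi)\ge t_0$, and $t(\xi)\ge z_i-1$ for all $z\in L$;
- (b) $(\xi,t(\xi))\in R\cap S$, whereas $(\xi,t(\xi)+1)$ is not an open point of $R$.

Initially no base point is free, because of the dummy. Consider a pass that removes $z$, and put $\tau=z_i-1$. The region $R'$ of the recursive call consists of the points $(\xi,\tau)$ whose base is freed by this removal. We have $R'\subseteq R$, since all points of $E$ with $i$-th component at most $\tau$ are still in $L$.

To verify (2) for the recursive call, let $z'\in Z$ satisfy $z'\leqq(\xi,\tau)\in R'$. By (2), $\xi'=z'_{J'}$ is a base point. It was not free before the pass, since otherwise $z'\leqq(\xi',t(\xi'))\in S$. It is free after the removal of $z$, since $\xi'\leqq\xi$. Therefore $\xi'\geqq z_{J'}$, as required.

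By (a) and (b), the points added in line 12 leave all previously free base points free. Now take $(\xi,\tau)\in R'$. If this point is in $S$, then $\xi$ stays free, and (a) and (b) hold with $t(\xi)=\tau$. Indeed, $(\xi,\tau+1)$ is outside the box if $z$ is the dummy, outside $R$ if $z\in E$, and not open otherwise. If $(\xi,\tau)\notin S$, then by induction a known point lies below it. That point belongs to $L$, so $\xi$ is not free. This proves the claim. It also shows that the pass increases the number of free base points by exactly $|R'\cap S|$.

Property 1 is inherited from the recursive calls. For property 2, let $y\in R$ be open on return. Choose $i\in J$ maximizing $y_i-l_i$, and let $\rho$ be the least power of two exceeding this value. Then $y=(\xi,t)$ for a base point $\xi$ and some $t\ge t_0$. When the corresponding while loop ends, all $z\in L$ have $z_i\le t_0$. Since $y$ is an open point of $R$, its base $\xi$ is free at that time. Now (b) gives $t\le t(\xi)$, and thus $y\in S$.

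For property 3, let $F$ be the final number of free base points for $(i,\rho)$. Each of them accounts for at least $\rho/2$ points of $R\cap S$. Hence $F\le\min\{\rho^{q-1},2V/\rho\}$. There are at most $N+1$ recursive calls, and their values $|R'\cap S|$ add up to $F$. By concavity, their unsuccessful searches number

$$O\big(N^{\gamma(q-1)}N^{1-d/(q-1)}F^{d/(q-1)}\big)=O\big(N^{\gamma(q)}\min\{\rho^d,(2V/\rho)^{d/(q-1)}\}\big).$$

These terms decrease geometrically on both sides of $\rho=V^{1/q}$. Their sum over $i$ and $\rho$ is $O(N^{\gamma(q)}V^{d/q})$. □

**Theorem 2** *We have $T_k(N,M)=O(N^{\bar\gamma}M^{p-1-k})$, where*

$$\bar\gamma=\min\Big\{\Big\lfloor\frac{k+1}2\Big\rfloor,\ \sum_{j=1}^k\frac{j}{p-1-k+j}\Big\}.$$

*Proof* The first exponent is that of Proposition 1. For the second, run Algorithm 1 on the box $G$ with $J=\{1,\dots,p\}$ and $E=K=\emptyset$. Condition (2) is trivial, and Lemma 4 gives $K=Z_N$ on return. Since $V\le M^p$, there are $O(N^{\gamma(p)}M^d)$ unsuccessful calls. Since $|Z_N|\le M^{p-1}$, the successful calls number $|Z_N|\le N^{k/(p-1)}M^d\le N^{\gamma(p)}M^d$. □

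**Corollary 1** *Let $M\ge6$ and $N\ge p+1$.*

1. *For fixed $N$, $T_k(N,M)=\Theta(M^{p-1-k})$.*
2. *If $N\le M^{p-1}$, then $T_1(N,M)=\Theta(N^{1/(p-1)}M^{p-2})$.*
3. *If $p$ is even and $N\le M$, then $T_{p-2}(N,M)=\Theta(N^{p/2-1}M)$.*
4. *If $N\le M$, then $T_k(N,M)/M^{p-1-k}$ is $\Omega(N^{k^2/(4(p-1))})$ and $O(N^{k^2/(p-1)})$.*

*Proof* Combine Theorem 2 with Theorem 1, taking $b=1$ for parts 1 and 2 and $b=p/2$ for part 3. For part 4 take $b=\lfloor(k+1)/2\rfloor$. Then $h\le(p-1)/b$ and $b(k+1-b)\ge k^2/4$. Each of the $k$ summands in Theorem 2 is at most $k/(p-1)$. □

## 4 Side constraints in the decision space

We now assume $X\subseteq\{0,1\}^n$ and $|c_{ij}|\le\Delta$, where $\Delta\ge1$. The algorithm knows $C$. A *decision space call* solves $\min\{\lambda^Tx:x\in X,\ Bx\leqq\beta\}$, with $k$ arbitrary real inequalities on $x$, and returns an optimal solution. Every subset of $\{0,1\}^n$ is a possible feasible set.

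### 4.1 An upper bound

The following lemma is known in essence (Hansen and Podolskii 2010; Nederlof et al. 2012). We include its short proof.

**Lemma 5** *Let $c\in\mathbb Z^n$ with $\|c\|_\infty\le\Delta$, and let $\beta\in\mathbb Z$. The set $\{x\in\{0,1\}^n:c^Tx\le\beta\}$ is the union of the binary solution sets of $O(n\log(2\Delta))$ linear equations with integer coefficients.*

*Proof* For $0\le t\le t^*=\lceil\log_2\Delta\rceil$ put $e_t(x)=\lfloor\beta/2^t\rfloor-\sum_i\lceil c_i/2^t\rceil x_i$. Then $e_t(x)\ge0$ implies $c^Tx\le\beta$. Moreover, $e_t(x)\le2e_{t+1}(x)+n+1$ for $t<t^*$. If $c^Tx\le\beta$, take the largest $t$ with $e_t(x)\ge0$. For $t<t^*$ we obtain $e_t(x)\in\{0,\dots,n-1\}$. The function $e_{t^*}$ takes at most $n+1$ values, since its coefficients lie in $\{0,\pm1\}$. □

**Proposition 2** *The set $Z_N$ can be found with $O(N^{\lfloor p/2\rfloor}(n\log(2\Delta))^{p-1-k})$ decision space calls.*

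*Proof* Consider a search $Cx\leqq y$ of the generic algorithm. By Lemma 5, it splits into $O((n\log(2\Delta))^d)$ systems in which $d$ fixed inequalities are replaced by equations. The construction of Lemma 3, with a sufficiently large integer in place of $M$, handles each system in one call. The best answer minimizes $(z_i,\sum_jz_j)$ lexicographically over all outcomes $z\leqq y$, so it is nondominated. □

On the instances with $m=1$ from Sect. 2.2, this takes $O(\log^{2d}M)$ calls. In the objective space the same instances require $\Omega(M^d)$ calls.

### 4.2 A nearly matching lower bound

The exponent of $n$ in Proposition 2 cannot be lowered. The proof of Lemma 2 does not carry over, because a step between binary vectors cannot be repeated. We replace repeated steps by many disjoint random ones.

**Theorem 3** *For all large $n$ there is a matrix $C\in\{0,1\}^{p\times n}$ with the following property. Every algorithm that uses decision space calls, and finds $Z_N$ with probability at least $2/3$ whenever $|Z_N|\le p+1$, needs $\Omega((n/\log n)^{p-1-k})$ calls in expectation on some such instance.*

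*Proof* Form $p$ groups of $2\nu$ variables, where $\nu=\lfloor n/(2p)\rfloor$. Fix any remaining variables to zero and ignore them. Let $(Cx)_j$ count the ones in group $j$, and let

$$X^0=\{x:(Cx)_j>\nu\text{ for some }j\}.$$

This instance has $p$ nondominated points.

The probe of a call is now the set $P$ of binary vectors that satisfy its side constraints and beat its optimal value on $X^0$. Thus $P\cap X^0=\emptyset$, and $P$ is defined by $r$ inequalities. On binary vectors, every linear inequality is equivalent to one with integer coefficients of absolute value $2^{O(n\log n)}$ (Muroga et al. 1961). We write $P=\{x:Bx\leqq\beta\}$ with $r$ such rows $B_1,\dots,B_r$.

The proof of Lemma 1 applies unchanged. It suffices to give one distribution outside $X^0$ under which every such $P$ has probability $O(w^{-d})$, where $w=\Theta(n/\log n)$.

*The distribution.* Let $T=\lceil c_0\log n\rceil$ for a large constant $c_0$, and let $w=\lfloor\nu/(3(r+1)T)\rfloor$. Choose $y$ uniformly from $\{\nu-w+1,\dots,\nu\}^p$, and then $x$ uniformly subject to $Cx=y$.

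In each group, put the ones of $x$ and the zeros of $x$ into two randomly ordered lists. From each of these $2p$ lists cut $(r+1)T$ consecutive segments of length $2w$. Corresponding segments of all lists form a *window*. The windows are divided into $T$ *batches* of $r+1$ windows each.

A window, a *position* $e\in\{1,\dots,w\}$ and an integer vector $v$ with $0<\|v\|_\infty\le w$ define a *move* $\delta\in\{0,\pm1\}^n$. In group $j$, the move switches $|v_j|$ consecutive entries, starting at entry $e$ of the window. It takes them from the list of zeros if $v_j>0$, and from the list of ones if $v_j<0$. Thus $C\delta=v$. Adding moves with disjoint supports to $x$ gives a binary vector.

Below, $I$ ranges over the sets of $r$ objectives. Let $\Gamma$ consist of $0$ and the powers of two up to a sufficiently large bound $2^{O(n\log n)}$. Put $\kappa=2^{-r}/(4p)$. For $\sigma\in\Gamma^r$ we use three notions.

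- A move is *$\sigma$-small* if $|B_t\delta|\le\sigma_t$ for all $t$.
- A window is *$\sigma$-rich* if, for every $I$, at least $w/2$ of its positions have a $\sigma$-small move with $v_I=0$.
- A batch is *$\sigma$-useful* if it contains disjoint $\sigma$-small moves that have a combination $\bar\delta$, with coefficients in $[0,1]$, satisfying $B\bar\delta=0$ and $(C\bar\delta)_j\ge\kappa w$ for some $j$.

Let $K_1=\lceil6r^2/\kappa\rceil$ and $K_0=4r^3+pK_1$.

*Step 1. Except with probability $w^{-d}$, the following holds for all $\sigma$: if at least $T/2$ batches consist of $\sigma$-rich windows, then at least $K_0$ batches are $\sigma$-useful.*

Fix $\sigma$, a rich window and a set $I$. Scan the positions from left to right. Whenever the current position has a small move with $v_I=0$, select it and advance by $\|v\|_\infty$. The selected moves are disjoint, and their values $\|v\|_\infty$ add up to at least $w/2$. Classify them by a component and a sign with which this norm is attained. One class sums to a vector $\delta'$ with

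$$(C\delta')_I=0,\qquad |(C\delta')_i|=\|C\delta'\|_\infty\ge w/(4p)\quad\text{for some } i\notin I.$$

Apply this to the windows $a=1,\dots,r+1$ of a batch of rich windows, choosing $I$ to contain the indices $i_1,\dots,i_{a-1}$ obtained before. This gives vectors $\delta^1,\dots,\delta^{r+1}$. Since $B$ has $r$ rows, there is a vector $\mu$ with $\|\mu\|_\infty=1$ such that $\bar\delta=\sum_a\mu_a\delta^a$ satisfies $B\bar\delta=0$. Component $i_a$ of $C\bar\delta$ shows that

$$|\mu_a|\,\|C\delta^a\|_\infty\le\|C\bar\delta\|_\infty+\sum_{a'<a}|\mu_{a'}|\,\|C\delta^{a'}\|_\infty .$$

By induction the left-hand side is at most $2^{a-1}\|C\bar\delta\|_\infty$. Hence $\|C\bar\delta\|_\infty\ge\kappa w$. After replacing $\mu$ by $-\mu$ if necessary, a positive component attains this norm.

To *flip* a window, exchange its two segments in each group and change $x$ accordingly. This negates all moves of the window. It preserves both richness and the distribution of the experiment. Flipping the windows with $\mu_a<0$ makes the batch useful.

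Condition on the outcome up to flips. The batches of rich windows are then useful independently, each with probability at least $2^{-r-1}$. If there are at least $T/2$ of them, fewer than $K_0$ are useful with probability $e^{-\Omega(T)}$. There are only polynomially many $\sigma$, so a union bound proves Step 1 for large $c_0$.

For the next step, let $x\in P$ have slack $s=\beta-Bx$, and put $\varepsilon=1/(8r^2)$. For a set $R$ of rows, a move is *$R$-admissible* if $x+\delta\in P$ and $|B_t\delta|\le\varepsilon s_t$ for all $t\notin R$. Its *gain* in row $t$ is $-B_t\delta$. It is a *$t$-boost* if this gain is at least $2rs_t$.

A position is *good for $I$*, with witness $R$, if it has an $R$-admissible move with $v_I=0$ and an $R$-admissible $t$-boost for every $t\in R$. A window is *good* if, for every $I$, at least $w/2$ of its positions are good for $I$.

*Step 2. The probability that $x\in P$ and more than $T/4$ windows are not good is $O(w^{-d})$.*

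By Markov's inequality, it suffices to prove this bound for the event that $x\in P$ and a given position is not good for a given $I$. By symmetry, take the first position of the first window.

We may generate the experiment by ordering each group at random and letting $x=x(y)$ select the first $y_j$ variables of group $j$. The ones are listed backwards and the zeros forwards. A move at the first position then leads from $x(y)$ to $x(y+v)$. Fix the orders and $y_I$, which leaves $w^d$ equally likely values of $y$. We show that the event occurs for only $O(1)$ of them.

Arrange the values for which it occurs in a sequence. Colour each pair by recording, for every row, whether the later slack exceeds $1+\varepsilon$ times the earlier one, the reverse holds, or neither holds. Choose $\ell$ with $(1+\varepsilon)^\ell\ge2r+1$. If the sequence is longer than a suitable constant, Ramsey's theorem gives a monochromatic subsequence of length $2\ell+1$. Let $R$ be the set of rows of the first two kinds. The moves from the middle term to the other terms are $R$-admissible and have $v_I=0$. For each $t\in R$, the move to one of the two ends is a $t$-boost. So the position is good for the middle term, a contradiction.

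*Step 3. Outside the exceptional events of Steps 1 and 2, we have $x\notin P$.*

Suppose that $x\in P$. Call $R$ *frequent* if, for every $t\in R$, at least $4r^2$ windows contain an $R$-admissible $t$-boost. The empty set is frequent, and so is a union of frequent sets. Let $R^*$ be the largest frequent set. Discard all windows in which some position has a witness that is not frequent. There are at most $2^r\cdot4r^2$ of them.

For $t\in R^*$, rank all windows by the largest gain in row $t$ of their $R^*$-admissible moves. *Reserve* the best $4r^2$ windows, and let $g_t\ge2rs_t$ be the gain of the last of them. For $t\notin R^*$ put $g_t=\varepsilon s_t$. Choose $\sigma_t\in\Gamma$ with $\lfloor g_t\rfloor\le\sigma_t\le2g_t$.

An $R^*$-admissible move in an unreserved window is $\sigma$-small. Indeed, for $t\in R^*$ it satisfies $-g_t\le B_t\delta\le s_t\le g_t$, and the other rows are covered by admissibility. Hence every good window that is neither discarded nor reserved is $\sigma$-rich. For large $n$, at most $T/2$ windows are not $\sigma$-rich, so Step 1 gives $K_0$ useful batches. At least $K_1$ of them contain no reserved window and are useful for the same objective $j$.

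For each $t\in R^*$ choose $4r$ of its reserved windows, using no window twice. From each, add to $x$ its best $R^*$-admissible move for row $t$. The resulting vector $x'$ differs from $x$ by at most $4r^2$ moves. Its slack in a row $t\in R^*$ is at least $4rg_t-4r^2s_t$. In any other row it is at least $s_t-4r^2\varepsilon s_t$. In both cases it is at least $2rg_t\ge r\sigma_t$.

Now take the disjoint small moves of the $K_1$ useful batches. Maximize $(C\bar\delta)_j$ over their combinations $\bar\delta$ with coefficients in $[0,1]$ and $B\bar\delta=0$. The maximum is at least $K_1\kappa w\ge6r^2w$, and an optimal vertex has at most $r$ fractional coefficients. Add the moves with coefficient one to $x'$. The result $x''$ is binary and satisfies $B(x''-x')\leqq r\sigma$, so $x''\in P$. On the other hand,

$$(Cx'')_j>(\nu-w)-4r^2w+6r^2w-rw\ge\nu .$$

Thus $x''\in P\cap X^0$, a contradiction.

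The three steps show that $P$ has probability $O(w^{-d})$. □

## 5 Related approaches

### 5.1 Bounds on the number of scalarizations

Laumanns et al. (2006) obtained a bound of $O(N^{p-1})$ calls, and Dächert and Klamroth (2015) a linear bound for three objectives. The bound $O(N^{\lfloor p/2\rfloor})$ is due to Klamroth et al. (2015); see also Joswig and Loho (2020). It is tight as a count of search zones, and the blocks in Sect. 2.2 follow the product construction behind that fact (Kaplan et al. 2008).

All these methods bound at least $p-1$ objectives in a subproblem. So do recursive methods such as that of Özlen et al. (2014), which keep a bound for every eliminated objective. Algorithm 1 borrows their stepwise tightening of bounds. For $k=0$, Bazgan et al. (2022) determine how well weighted sums approximate the nondominated set. We know of no earlier analysis of the range $1\le k\le p-2$.

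### 5.2 Integer sets described by few inequalities

Jeroslow (1975) and Kaibel and Weltge (2015) ask how many inequalities a single polyhedron needs in order to have a prescribed set of integer points. Kaibel and Weltge use the fact that an unbounded polyhedron containing the unit cube contains further integer points. Part 1 of Lemma 2 adapts this idea to a bounded grid and to covers by many polyhedra.

Congruence arguments for lattice points in convex sets go back at least to Doignon (1973), and part 2 is related to the midpoint lemma of Lubin et al. (2022). The aggregation of equations in Lemma 3 is classical (Bradley 1971). The proof of Theorem 3 uses random chains as in Lubell (1966) and the rounding of basic solutions as in Beck and Fiala (1981).

## 6 Summary and further ideas

For algorithms that see the feasible set only through a solver and add no variables, the $p-1$ side constraints used by Dächert et al. (2024) cannot be reduced without losing every bound that depends only on $N$ and $p$. For fixed $N\ge p+1$, each omitted constraint, down to a single remaining one, costs a factor $\Theta(M)$ in the objective space. For binary problems with bounded objective coefficients, it costs a factor $n$, up to a logarithm, even in the decision space.

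Two gaps remain. Apart from parts 2 and 3 of Corollary 1, we have determined the exponent of $N$ only within a factor of four. The first open case is $p=5$, $k=2$, where it lies between $1/2$ and $5/6$. We also do not know whether the factor $\log(2\Delta)$ in Proposition 2 is needed.

Our algorithms use coefficients of order $M^{p-k}$, and we make no claim about their numerical performance. It would be interesting to know how many calls are required when the coefficients must be small as well.
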